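\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\begin{center}
{\bf\large How Much of the Measurement Error Must Be Known\\
for Testing Granger Causality?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper determines how much of the error covariance matrix can be left unknown when a vector autoregression (VAR) is observed in white noise and its order is only bounded from above. Let $r$ be the true order, $R$ the fitted order and $k$ the number of unknown error parameters. The limit is $k=r$, whatever the number of series. If $k\le r$ and $R=m(r+1-k)$, the local minimax rate for the coefficients is $n^{-1/(4m-2)}$ at almost every model, provided that $k=1$ or $R\ge 11r$. If $k>r$ and $R\ge 7r$, every neighborhood of every model of order $r$ contains two models with different coefficients and the same observed law. The same rates and the same limit govern tests of Granger causality, even when the error of the putative cause is known. For a VAR(1) with unknown error variances, one superfluous lag is enough to make causal and noncausal models indistinguishable.
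\end{abstract}

\section{\protect\centering INTRODUCTION}

Vector autoregressions are the usual tool for deciding whether one time series helps to predict another. In neuroimaging, genomics and ecology the series are recorded with appreciable noise, and noise can create Granger causality where there is none \citep{add}. \citet{psb} corrected the least squares estimator for this effect and obtained a Wald test that works at the rate $n^{-1/2}$. They take the error covariance matrix as known, because it is confounded with the innovation covariance when all autoregressive coefficients vanish. That is a very special situation, and one might expect the assumption to be dispensable away from it. We ask how much of the error covariance really has to be known.

The latent series $z_t\in\mathbb{R}^p$ and the observations $Z_1,\dots,Z_n$ follow
\begin{equation}\label{model}
z_t=B_1z_{t-1}+\dots+B_Rz_{t-R}+q_t,\qquad Z_t=z_t+e_t ,
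\end{equation}
where $q_t$ and $e_t$ are independent centered Gaussian white noises with positive definite covariance matrices $\Sigma$ and $\Sigma_e$. The process is stationary, and $A(\zeta)=I-\sum_h B_h\zeta^h$ is nonsingular for $|\zeta|\le1$. We write $B=(B_1,\dots,B_R)$ and $\theta=(B,\Sigma,\Sigma_e)$. For $i\ne j$, the hypothesis that series $j$ does not Granger-cause series $i$ is
\[
H_0:\quad (B_1)_{ij}=\dots=(B_R)_{ij}=0 .
\]

Partial knowledge of the errors is described by
\[
\Sigma_e\in\Sigma_e^0+\cD ,
\]
where $\cD$ is a given linear space of symmetric matrices, of dimension $k\ge1$. For instance, $\cD=\mathbb{R}I$ when the channels share an unknown error variance, and $\cD$ consists of the diagonal matrices when each channel has its own.

In practice $R$ is only an upper bound for the order. We therefore study (\ref{model}) near a point $\theta^0=(B^0,\Sigma^0,\Sigma^0_e)$ with $B^0_h=0$ for $h>r$, where $1\le r\le R$. When $\Sigma_e$ is known, surplus lags do not change the rate of convergence. We show that otherwise they do. Once $R/r$ exceeds an absolute constant, each true lag supports exactly one unknown error parameter, and observing more series does not raise this limit.

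Section 2 states the results. Section 3 gives an explicit pair of indistinguishable models, Section 4 discusses calibration, and Section 5 concludes. The proofs are in the Appendix.

\section{\protect\centering VAR WITH PARTLY UNKNOWN MEASUREMENT ERRORS}

With a correctly specified order, an autoregression observed in noise of unknown variance can be estimated at the usual rate \citep{pagano,chanda}. For vector series, \citet{nalatore} estimate the noise by the EM algorithm, and \citet{lyu} develop tests for a first order model with an unknown common error variance. \citet{dalle} give minimax bounds for first order models, and \citet{gibaud} study the points at which such models lose identifiability.

The closest work that we know is by \citet{fs} and \citet{abs}. They show that the information matrix of a univariate unobserved components model can be singular when additional dynamics are tested, and they derive tests that are valid at the singular point; see also \citet{rotnitzky}. We are concerned with vector models, several error parameters and behavior that is uniform near that point. \citet{hk} showed that uniform and pointwise rates differ in overfitted mixtures, where the exponent $1/(4m-2)$ also occurs. The reduction of minimax rates to a modulus of continuity is standard \citep{dl,yangwu}. Our contribution is to compute that modulus for (\ref{model}).

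For a matrix series $X(\zeta)=\sum_hX_h\zeta^h$ with real coefficients, put $X^*(\zeta)=X(1/\zeta)^\top$. We call $X$ symmetric if $X=X^*$. Its degree is the largest $|h|$ with $X_h\neq0$, and all constants have degree zero. The autocovariances $\gamma_\theta(h)=\mathbb{E}Z_tZ_{t-h}^\top$ are the coefficients of
\[
F=K^{-1}+\Sigma_e,\qquad\text{where}\quad K=A^*\Sigma^{-1}A .
\]
The coefficients of $K$ are the inverse autocovariances of $z_t$ \citep{cleveland}. At $\theta^0$ we have $\deg K^0\le r$ and $K^0_r=-(\Sigma^0)^{-1}B_r^0$. The rates are governed by the integer
\begin{equation}\label{index}
s=\min_{D\in\cD,\ D\ne0}\ \deg\tr(DK^0)\ \in\{0,1,\dots,r\}.
\end{equation}
We call $\theta^0$ \emph{nondegenerate} if some minimizer $D$ in (\ref{index}) satisfies $\rank(DK_r^0D)=\rank D$.

Let $\Theta_\eta$ be the closed ball of radius $\eta$ around $\theta^0$ in the parameter space of (\ref{model}), with $\Sigma_e\in\Sigma_e^0+\cD$. Throughout, $\eta>0$ is fixed and sufficiently small, and constants may depend on $\theta^0$, $R$, $\cD$ and $\eta$. The local minimax risk is
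\[
\rho_n=\inf_{\widehat B}\ \sup_{\theta\in\Theta_\eta}\mathbb{E}_\theta\|\widehat B-B\| .
\]
With $\widehat\gamma(h)=(n-h)^{-1}\sum_{t>h}Z_tZ_{t-h}^\top$, consider the estimator
\begin{equation}\label{est}
\widehat\theta\in\mathop{\rm argmin}_{\theta\in\Theta_\eta}\ \max_{0\le h\le2R}\|\widehat\gamma(h)-\gamma_\theta(h)\| .
\end{equation}

\begin{theorem}\label{upper}
The maximal risk $\sup_{\Theta_\eta}\mathbb{E}_\theta\|\widehat\theta-\theta\|$ is
\begin{enumerate}
\item[(i)] $O(n^{-s/(4R-2s)})$ if $s\ge1$;
\item[(ii)] $O(n^{-1/2})$ if $R<2r$ and $B_r^0$ is nonsingular, whatever $\cD$ is.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{lower}
Let $s\ge1$. There is $c>0$ such that $\rho_n\ge c\,n^{-1/(4m-2)}$ for all large $n$ in each of the following cases:
\begin{enumerate}
\item[(a)] $m=\lfloor R/r\rfloor$;
\item[(b)] $m=\lfloor R/s\rfloor$, where $R\ge11r$ and $\theta^0$ is nondegenerate;
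\item[(c)] $m=\lfloor (R-2r)/s\rfloor$, where $R\ge13r$.
\end{enumerate}
\end{theorem}

These theorems are proved in Appendices \ref{pupper} and \ref{plower}. Notice that $s/(4R-2s)=1/(4m-2)$ when $R=ms$, so the bounds then match in case (b), and in case (a) if $s=r$.

The trace in (\ref{index}) has a simple explanation. Transferring a covariance $D$ from the signal to the error replaces $K$ by $K(I-DK)^{-1}$, which generally has infinite degree. The proofs show that surplus lags can absorb the traceless part of $DK$ exactly, by means of polynomial matrices whose inverses are also polynomial. What remains visible is the scalar $\det(I-DK)\approx1-\tr(DK)$. Near $\theta^0$ it supplies only $r$ linear measurements of $D$, one for each true lag. This leads to our main result, proved in Appendix \ref{pmain}.

\begin{theorem}\label{main}
Let $\cD$ be any space of dimension $k$.
\begin{enumerate}
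\item[(i)] If $k\le r$, then for Lebesgue almost every $(B_1^0,\dots,B_r^0,\Sigma^0)$ the point $\theta^0$ is nondegenerate and $s=r+1-k$. At such a point, if $R=m(r+1-k)$ for an integer $m$ and either $k=1$ or $R\ge11r$, then
\[
\rho_n\asymp n^{-1/(4m-2)} .
\]
\item[(ii)] If $k>r$ and $R\ge7r$, then every neighborhood of every $\theta^0$ contains two parameters with different $B$ that give the same law to the whole process $(Z_t)$. In particular, $\rho_n$ does not tend to zero.
\end{enumerate}
\end{theorem}

These statements concern uniform behavior, which is what a guaranteed confidence level or power requires. The single point $\theta^0$ can be easier. If $K_r^0D$ is not nilpotent for any nonzero $D\in\cD$, then (\ref{est}) has risk $O(n^{-1/(2\lfloor R/r\rfloor)})$ at $\theta^0$ itself, even when $k>r$ (Appendix \ref{pupper}). Checking identifiability at $\theta^0$ therefore does not reveal the failure in part (ii).

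We now turn to Granger causality. Put $g(B)=\max_h|(B_h)_{ij}|$ and suppose that $\theta^0$ satisfies $H_0$. The \emph{detection boundary} $\delta_n$ is the infimum of those $\delta>0$ for which some test of $g(B)=0$ against $g(B)\ge\delta$ has maximal error probabilities over $\Theta_\eta$ that sum to at most $1/2$. Let $u_1,\dots,u_p$ be the coordinate vectors. The condition $Du_j=0$ for all $D\in\cD$ says that the error variance and covariances of the putative cause are known.

\begin{theorem}\label{test}
Let $p\ge2$.
\begin{enumerate}
\item[(i)] Suppose that $Du_j=0$ for all $D\in\cD$ and $k\le r$. For almost every $\theta^0$ satisfying $H_0$, the bounds of Theorems \ref{upper} and \ref{lower} hold for $\delta_n$ with $s=r+1-k$. In particular, $\delta_n\asymp n^{-1/(4m-2)}$ for the values of $R$ in Theorem \ref{main}(i).
\item[(ii)] Suppose that $Du_j=0$ for all $D\in\cD$, $k>r$ and $R\ge7r$. Every neighborhood of every $\theta^0$ satisfying $H_0$ contains two parameters with the same observed law, exactly one of which satisfies $H_0$.
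\item[(iii)] If $\cD=\mathbb{R}I$ and $R=mr$, there is a point $\theta^0$ satisfying $H_0$ at which $\delta_n\asymp n^{-1/(4m-2)}$.
\end{enumerate}
\end{theorem}

In part (ii), any test that keeps its level on the neighborhood has power at most that level against a fixed alternative, for every $n$. The conclusion persists when $\cD$ is enlarged, so it covers unknown diagonal $\Sigma_e$ whenever $p\ge r+2$. For first order models we can find the exact number of lags at which this happens.

\begin{theorem}\label{two}
Let $r=1$ and $R\ge2$, and let $\cD$ contain $u_iu_i^\top$ and $u_ju_j^\top$. Every neighborhood of every $\theta^0$ contains two parameters with different $B$ and the same observed law. If $\theta^0$ satisfies $H_0$, they can be chosen so that exactly one satisfies $H_0$.
\end{theorem}

By Theorem \ref{upper}(ii), the condition $R\ge2$ cannot be dropped. Theorems \ref{test} and \ref{two} are proved in Appendices \ref{ptest} and \ref{ptwo}.

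\section{\protect\centering EXACT RESULTS FOR A SIMULATION DESIGN}

Apart from an intercept, the null design simulated by \citet{psb} is the bivariate VAR(1) with
\[
B_1=\tfrac12I,\qquad \Sigma=\begin{pmatrix}10&5\\5&5\end{pmatrix},\qquad \Sigma_e=2I .
\]
Here the two models of Theorem \ref{two} have a closed form. For $0<d\le1$, define $a$ and $b$ by $a+b=\sqrt{1-d/10}$ and $a-b=\sqrt{1-9d/10}$, so that $a^2+b^2=1-d/2$ and $ab=d/5$. The first model has $B_1=\frac12I+N$ and $B_2=-\frac12N$, with
\[
N=\begin{pmatrix}0&0\\b/2&0\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}10&5a\\5a&\frac52(1+a^2)\end{pmatrix},\qquad \Sigma_e=2I .
\]
The second has the same form, with $\Sigma_e'=\diag(2+2d,\,2-d)$ and
\[
N'=\frac{b}{1+b^2}\begin{pmatrix}a&-a^2\\1&-a\end{pmatrix},\qquad
\Sigma'=\frac5{1+b^2}\begin{pmatrix}a^2+(1+b^2)^2&a\\a&1\end{pmatrix}.
\]
Both tend to the design as $d\to0$. Since $N^2=0$, we have $A^{-1}=(I+N\zeta)/(1-\zeta/2)$, and likewise for $N'$. Direct multiplication gives, with $D=\diag(2d,-d)$,
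\[
N\Sigma-N'\Sigma'=-\tfrac12D,\qquad
(\Sigma+N\Sigma N^\top)-(\Sigma'+N'\Sigma'N'^\top)=\tfrac54D .
\]
As $(1-\zeta/2)(1-\zeta^{-1}/2)=\frac54-\frac12(\zeta+\zeta^{-1})$, it follows that $K^{-1}-K'^{-1}=D$, and hence $F=F'$.

Series 2 does not Granger-cause series 1 in the first model. In the second it does, with $(B_1')_{12}\approx-0.115$ at $d=1$. No amount of data distinguishes the two.

\section{\protect\centering APPLICATION}

The imaging study of \citet{psb} uses a VAR(1) for four brain regions and a known common error variance. Table \ref{tab} shows what happens to a model of this kind when that knowledge is weakened.

\begin{table}[ht]
\caption{Order of $\rho_n$ near a VAR(1) with $p\ge2$, $B_1$ nonsingular and $\tr(\Sigma^{-1}B_1)\ne0$.}\label{tab}
\begin{center}
\begin{tabular}{lccc}\hline
Error covariance & $R=1$ & $R=2$ & $R=3$\\\hline
Known & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
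One unknown common variance & $n^{-1/2}$ & $n^{-1/6}$ & $n^{-1/10}$\\
One unknown variance per series & $n^{-1/2}$ & $1$ & $1$\\\hline
\end{tabular}
\end{center}
\end{table}

Knowledge of $\Sigma_e$ usually comes from a calibration experiment. Suppose that $n_0$ further independent copies of $e_t$ are observed. In the setting of Theorem \ref{main}(i), the local minimax risk becomes
\begin{equation}\label{calib}
\rho_{n,n_0}\asymp n^{-1/2}+\min\{n_0^{-1/2},\ n^{-1/(4m-2)}\},
\end{equation}
as shown at the end of Appendix \ref{pmain}. Thus a series of length about $n_0^{2m-1}$ is needed to replace $n_0$ calibration measurements.

\section{\protect\centering CONCLUSION}

Knowledge of the error covariance matters far from the white noise model. With a generous bound on the order, uniformly consistent inference near a typical VAR($r$) is possible with $r$ unknown error parameters and impossible with $r+1$. Below this limit, each additional parameter lowers the index $s$ by one and slows the rate accordingly.

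Three points are left open. When $s$ does not divide $R$, Theorems \ref{upper} and \ref{lower} only bracket the exponent. The constants $7$ and $11$ have not been optimized, so for $k\ge2$ a range of orders starting at $2r$ is not fully covered. Finally, for $\cD=\mathbb{R}I$ we have determined the detection boundary at particular null models only.

\appendix
\section{\protect\centering PROOF OF THEOREMS}

Matrices carry the operator norm, and series carry the submultiplicative norm $\|X\|=\sum_h\|X_h\|$. All $O(\cdot)$ terms refer to these norms. We write $[X]_+$ and $[X]_-$ for the parts of $X$ with strictly positive and strictly negative powers. By stability, $A^{-1}$ and $K^{-1}$ have finite norm and depend smoothly on $\theta$.

For two parameters $\theta,\theta'$ with $\Sigma_e'-\Sigma_e=D$, define
\begin{equation}\label{E}
E=K(F-F')K'=K'-K-KDK' .
\end{equation}
Then $\deg E\le2R$, and
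\begin{equation}\label{prod}
(I-DK)(I+DK')=I+DE .
\end{equation}

\begin{proposition}\label{basic}
The following statements hold near $\theta^0$.
\begin{enumerate}
\item[(i)] The map $(B,\Sigma)\mapsto K$ is a diffeomorphism onto an open set of symmetric Laurent polynomials of degree at most $R$. Its inverse has derivative
\begin{equation}\label{deriv}
\dot A=\Sigma\,[(A^*)^{-1}\dot KA^{-1}]_+\,A .
\end{equation}
\item[(ii)] $\|E\|\le C\max_{0\le h\le2R}\|\gamma_\theta(h)-\gamma_{\theta'}(h)\|$.
\item[(iii)] The Kullback--Leibler divergence between the two laws of $(Z_1,\dots,Z_n)$ is at most $Cn\|F-F'\|^2\le C'n\|E\|^2$.
\end{enumerate}
\end{proposition}

\noindent{\bf Proof:} (i) Put $\Omega=\Sigma^{-1}$. Differentiation gives
\[
(A^*)^{-1}\dot KA^{-1}=(\dot AA^{-1})^*\Omega+\dot\Omega+\Omega\dot AA^{-1}.
\]
The three terms contain only negative, zero and positive powers, respectively. This gives (\ref{deriv}) and shows that the derivative is injective. Both spaces have dimension $Rp^2+p(p+1)/2$.

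(ii) Consider the linear map that sends a Laurent polynomial $X$ of degree at most $2R$ to the coefficients of $K^{-1}XK'^{-1}$ with $|h|\le2R$. If $K=K'=K^0$ and $X$ is in its kernel, Parseval's identity shows that $\tr(X^*K^{-1}XK^{-1})$ has integral zero over the unit circle. Since $K$ is positive definite there, $X=0$. By continuity the map is uniformly bounded below near $\theta^0$. Apply this to $X=E$.

(iii) The covariance matrices $\Gamma,\Gamma'$ of the sample are bounded below by $cI$, because $\Sigma_e$ and $\Sigma_e'$ are. The sum of the two divergences is
\[
\tfrac12\tr\{\Gamma^{-1}(\Gamma-\Gamma')\Gamma'^{-1}(\Gamma-\Gamma')\}
\le\frac{\tr\{(\Gamma-\Gamma')^2\}}{2c^2}\le Cn\|F-F'\|^2 .
\]
The last bound in (iii) follows from (\ref{E}). \hfill$\square$

\subsection{Proof of Theorem \ref{upper}}\label{pupper}

Take $\theta,\theta'\in\Theta_\eta$ and put $d=\|D\|$. For small $\eta$, both $d$ and $\|E\|$ are small. By (\ref{E}) and Proposition \ref{basic}(i),
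\begin{equation}\label{reduce}
\|\theta-\theta'\|\le C(\|E\|+d).
\end{equation}
It remains to bound $d$.

(i) The Laurent polynomial $\Delta=\det(I-DK)$ has degree at most $pR$ and satisfies $\Delta(\zeta)=\Delta(1/\zeta)$. It is real and close to one on the unit circle. Hence
\[
\Delta(\zeta)=c\prod_\nu(1-a_\nu\zeta)(1-a_\nu/\zeta),\qquad 0<|a_\nu|<1,
\]
with at most $pR$ values $a_\nu$. Each $a_\nu$ is a zero of $\Delta$, so $I+DE(a_\nu)$ is singular by (\ref{prod}). Therefore
\[
1\le\|DE(a_\nu)\|\le d\|E\|\,|a_\nu|^{-2R},
\]
that is, $|a_\nu|\le(d\|E\|)^{1/(2R)}$.

For $h\ge1$, the $h$th Fourier coefficient of $\log\Delta$ is $-\sum_\nu a_\nu^h/h$. On the other hand, uniformly on the circle,
\[
\log\Delta=-\tr(DK)+O(d^2)=-\tr(DK^0)+O(\eta d).
\]
Comparing coefficients gives
\[
\max_{s\le h\le r}|\tr(DK_h^0)|\le pR\,(d\|E\|)^{s/(2R)}+C\eta d ,
\]
with $C$ independent of small $\eta$. By (\ref{index}), the left side is a norm on $\cD$, so it is at least $cd$. For small $\eta$ we obtain $d\le C(d\|E\|)^{s/(2R)}$. Together with (\ref{reduce}), this yields
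\[
\|\theta-\theta'\|\le C\|E\|^{s/(2R-s)} .
\]

(ii) Since $R<2r$, the coefficient $E_{2r}$ equals $-K_r^0DK_r^0+O(\eta d)$. As $K_r^0$ is nonsingular, $d\le C\|E\|$, and so $\|\theta-\theta'\|\le C\|E\|$.

Now take $\theta'=\widehat\theta$. Proposition \ref{basic}(ii) and (\ref{est}) give $\|E\|\le C\max_{h\le2R}\|\widehat\gamma(h)-\gamma_\theta(h)\|$. The entries of $\widehat\gamma(h)$ are unbiased. They have variance $O(1/n)$ uniformly, by the Gaussian fourth moment formula and the boundedness of $\|F\|$. Thus $\mathbb{E}_\theta\|E\|=O(n^{-1/2})$, and Jensen's inequality finishes the proof. \hfill$\square$

\medskip
For the pointwise claim after Theorem \ref{main}, take $\theta=\theta^0$ and $m=\lfloor R/r\rfloor$. The coefficient of $\zeta^{(m+1)r}$ in $K'=(I-K^0D)^{-1}(K^0+E)$ vanishes. Hence $(K_r^0D)^mK_r^0=O(d^{m+1}+\|E\|)$. By the hypothesis and compactness, the left side has norm at least $cd^m$. So $d\le C\|E\|^{1/m}$, and we conclude as above.

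\subsection{Proof of Theorem \ref{lower}}\label{plower}

The proof has four steps. We reduce the problem to an approximate polynomial equation, solve it in case (a), reduce the other cases to the construction of a polynomial matrix with a nearly polynomial inverse, and construct that matrix.

From now on $D$ is a fixed minimizer in (\ref{index}), which in case (b) satisfies the rank condition, and $d$ is a positive number tending to zero.

\medskip\noindent\emph{Step 1.} For $2\le\kappa\le\infty$, a \emph{pair of order $\kappa$} consists of symmetric Laurent polynomials $K,K'$ of degree at most $R$, depending on $d$, such that
\begin{equation}\label{pair}
K=K^0+O(d),\qquad K'-K-dKDK'=O(d^\kappa).
\end{equation}
Here $O(d^\infty)$ means exactly zero. It follows that $K'-K=dK^0DK^0+O(d^2)$.

By Proposition \ref{basic}(i), $(K,\Sigma_e^0)$ and $(K',\Sigma_e^0+dD)$ define parameters $\theta,\theta'$ that tend to $\theta^0$, and
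\begin{equation}\label{sep}
A'-A=d\,[A^0D(A^0)^*]_+(\Sigma^0)^{-1}A^0+O(d^2).
\end{equation}
In particular, if $R\ge2r$,
\begin{equation}\label{top}
B_{2r}'-B_{2r}=-d\,B_r^0D(\Sigma^0)^{-1}B_r^0+O(d^2).
\end{equation}
The leading term of (\ref{sep}) is nonzero when $s\ge1$. Otherwise $A^0D(A^0)^*$ would be constant, and so would $\tr(DK^0)=\tr\{(\Sigma^0)^{-1}A^0D(A^0)^*\}$.

If $\kappa=\infty$, the two observed laws coincide. If $\kappa<\infty$, take $d=c\,n^{-1/(2\kappa)}$ with $c$ small. Proposition \ref{basic}(iii) and Pinsker's inequality bound the total variation distance by $1/4$. For $s\ge1$, Le Cam's two point inequality then gives
\[
\rho_n\ge\tfrac38\|B-B'\|\ge c'n^{-1/(2\kappa)}.
\]
It thus suffices to construct a pair of order $2m-1$. When $m=1$, we instead compare $\theta^0$ with the parameter obtained by adding $d$ to one entry of $B_1^0$.

\medskip\noindent\emph{Step 2.} We use the polynomial of \citet{butterworth},
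\[
P(x)=\prod_{\nu=1}^m(1-\omega_\nu x),\qquad \omega_\nu=\exp\{\mathrm{i}\pi(2\nu-m-1)/(2m)\}.
\]
The $\omega_\nu$ have positive real parts and form $\lfloor m/2\rfloor$ conjugate pairs, together with $1$ if $m$ is odd. Their squares are the $m$th roots of $(-1)^{m+1}$, so
\begin{equation}\label{butter}
P(x)P(-x)=1+(-1)^mx^{2m}.
\end{equation}
Let $\omega=\sum_\nu\omega_\nu>0$ and $\phi(x)=\{1-P(x/\omega)\}/x$. This polynomial has degree $m-1$ and $\phi(0)=1$. By (\ref{butter}), $\phi(-x)-\phi(x)-x\phi(x)\phi(-x)$ is a constant multiple of $x^{2m-1}$. Therefore
\[
K=K^0\phi(dDK^0),\qquad K'=K^0\phi(-dDK^0)
\]
satisfy (\ref{pair}) with $\kappa=2m-1$. They are symmetric and have degree at most $mr$. This proves case (a).

\medskip\noindent\emph{Step 3.} Write $D=V\Lambda V^\top$, where $\ell=\rank D$, $V^\top V=I_\ell$ and $\Lambda$ is diagonal and nonsingular. Put $H=V^\top K^0V$. The condition $\rank(DK_r^0D)=\ell$ says that $H_r$ is nonsingular.

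\begin{proposition}\label{lift}
Let $U,\widetilde U$ be real $\ell\times\ell$ matrix polynomials in $\zeta$ of degree at most $J$, with
\[
U=I-d\Lambda[H]_++O(d^2),\qquad U\widetilde U=I+O(d^{\kappa+1}).
\]
If $J+2r\le R$, or if $J\le R$ and $H_r$ is nonsingular, then a pair of order $\kappa$ exists.
\end{proposition}

\noindent{\bf Proof:} Set
\[
T=U^*(\Lambda^{-1}-dH_0)U,\qquad Q=\widetilde U(\Lambda^{-1}-dH_0)^{-1}\widetilde U^* .
\]
Both are symmetric of degree at most $J$, and $T^{-1}=Q+O(d^{\kappa+1})$. Expanding $T$ gives
\[
T=\Lambda^{-1}-d(H+L),
\]
where $L$ is symmetric, $\deg L\le R$ and $L=O(d)$.

We next choose $p\times\ell$ matrices $\alpha$ and $\beta$, independent of $d$, which are polynomial in $\zeta^{-1}$ and in $\zeta$ respectively and satisfy $V^\top\alpha=V^\top\beta=I$. Under the first hypothesis take $\alpha=\beta=V$. Under the second, take the polynomials of degree less than $r$ that solve
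\begin{equation}\label{ab}
[\alpha H]_+=[K^0V]_+,\qquad[\beta H]_-=[K^0V]_- .
\end{equation}
These are block triangular linear systems with diagonal blocks $H_r$ and $H_r^\top$, so their solutions exist and are unique. Multiplying (\ref{ab}) by $V^\top$ and using uniqueness gives $V^\top\alpha=V^\top\beta=I$.

Define
\begin{equation}\label{K}
K=K^0+[\alpha L\beta^*]_++VL_0V^\top+[\beta L\alpha^*]_- .
\end{equation}
It is symmetric, has degree at most $R$, equals $K^0+O(d)$ and satisfies $V^\top KV=H+L$. The series $G=dKV+\alpha T$ and $\widetilde G=dKV+\beta T$ are bounded as $d\to0$. The terms in $L$ cancel in their positive and negative parts respectively, leaving
\[
[G]_+=d[K^0V-\alpha H]_+,\qquad[\widetilde G]_-=d[K^0V-\beta H]_- .
\]
So $G$ and $\widetilde G^*$ contain no power above $r$ under the first hypothesis, and no positive power under the second.

Let $\widetilde K=(K^{-1}-dD)^{-1}$. By the Woodbury identity,
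\begin{align*}
\widetilde K&=K+dKVT^{-1}V^\top K
=K+d^{-1}(G-\alpha T)T^{-1}(\widetilde G^*-T\beta^*)\\
&=K+d^{-1}\big(GQ\widetilde G^*-G\beta^*-\alpha\widetilde G^*+\alpha T\beta^*\big)+O(d^\kappa).
\end{align*}
Apart from the remainder, the last expression contains no power above $R$. Thus the part of $\widetilde K$ with powers above $R$ is $O(d^\kappa)$. Since $\widetilde K$ is symmetric, so is the part with powers below $-R$. Delete both parts to obtain $K'$. As $\widetilde K-K-dKD\widetilde K=0$, relation (\ref{pair}) follows. \hfill$\square$

\medskip\noindent\emph{Step 4.} The next proposition keeps the required order independent of $p$. It is a linear version of the fact that traceless matrices are sums of a few square-zero matrices \citep{wangwu}. Its proof uses the classical device of five subspaces \citep{brenner}.

\begin{proposition}\label{five}
There are projections $\Pi_1,\dots,\Pi_5$ of $\mathbb{R}^\ell$ such that every traceless matrix is a sum $M_1+\dots+M_5$ with $M_\nu=\Pi_\nu M_\nu(I-\Pi_\nu)$.
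\end{proposition}

\noindent{\bf Proof:} We may assume $\ell\ge2$. A matrix $X$ satisfies $\tr\{X\Pi M(I-\Pi)\}=0$ for all $M$ exactly when it preserves the range of $\Pi$. By duality, it suffices to find five subspaces that only scalar matrices preserve.

Write $\mathbb{R}^\ell=\mathbb{R}^{\lceil\ell/2\rceil}\oplus\mathbb{R}^{\lfloor\ell/2\rfloor}$. Take the two summands and the graphs of three maps $Y_1,Y_2,Y_3$ from the first to the second. A matrix preserving these five subspaces is $\diag(X_1,X_2)$ with $Y_\nu X_1=X_2Y_\nu$.

For even $\ell$, use the identity, the shift matrix and its transpose. Then $X_1=X_2$ is Toeplitz and both upper and lower triangular, hence scalar. For odd $\ell$, use $Y_1=(I\ \,0)$ and $Y_2=Y_3=(0\ \,I)$. Deleting the last row of $X_1$ then leaves $(X_2\ \,0)$, and deleting the first leaves $(0\ \,X_2)$. So $X_1$ is Toeplitz with zeros off the diagonal, and $X_2$ is the same scalar. \hfill$\square$

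\medskip
Put $J=R$ in case (b) and $J=R-2r$ in case (c), so that $J\ge11r$ and $m=\lfloor J/s\rfloor$. Let $b=\lceil r/(2s)\rceil$. Then $r/2\le bs\le r$, so $(10b+1)s\le11r$ and $m\ge10b+1$. We can therefore factor $P=P_0P_1\cdots P_5$ over the reals, where each of $P_1,\dots,P_5$ collects $b$ conjugate pairs and $\deg P_0\ge1$. All the numbers $c_\nu=-P_\nu'(0)$ are positive.

Put $\Pi_0=I$, and choose signs $\epsilon_\nu=\pm1$ with $\epsilon_\nu\tr(2\Pi_\nu-I)\ge0$. Define
\[
S=\sum_{\nu=0}^5\epsilon_\nu c_\nu(2\Pi_\nu-I),\qquad \tau(\zeta)=\frac{\tr(\Lambda[H]_+)}{\tr S}.
\]
Here $\tr S\ge c_0\ell>0$. The polynomial $\tau$ has degree $s$, because $\tr(\Lambda H)=\tr(DK^0)$. Applying Proposition \ref{five} to each coefficient of the traceless polynomial $\Lambda[H]_+-\tau S$ gives
\[
\Lambda[H]_+-\tau S=\sum_{\nu=1}^5M_\nu(\zeta),\qquad M_\nu=\Pi_\nu M_\nu(I-\Pi_\nu),\quad\deg M_\nu\le r .
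\]
With $M_0=0$, let
\[
U_\nu(d)=P_\nu(\epsilon_\nu d\tau)\,\Pi_\nu+P_\nu(-\epsilon_\nu d\tau)\,(I-\Pi_\nu)-dM_\nu .
\]
Its degree in $\zeta$ is at most $s\deg P_\nu$, since $2bs\ge r$. It equals $I-d\{\epsilon_\nu c_\nu\tau(2\Pi_\nu-I)+M_\nu\}+O(d^2)$. Moreover, $\Pi_\nu M_\nu=M_\nu$ and $M_\nu\Pi_\nu=M_\nu^2=0$, so the terms in $M_\nu$ cancel in the product
\[
U_\nu(d)\,U_\nu(-d)=P_\nu(d\tau)P_\nu(-d\tau)\,I .
\]
Take $U=U_0(d)\cdots U_5(d)$ and $\widetilde U=U_5(-d)\cdots U_0(-d)$. Their degrees are at most $ms\le J$, and by (\ref{butter}),
\[
U=I-d\Lambda[H]_++O(d^2),\qquad U\widetilde U=\{1+(-1)^m(d\tau)^{2m}\}I .
\]
Proposition \ref{lift} gives a pair of order $2m-1$, which proves cases (b) and (c). \hfill$\square$

\subsection{Proof of Theorem \ref{main}}\label{pmain}

The following proposition also contains what is needed for Theorem \ref{test}.

\begin{proposition}\label{generic}
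Let $k\le r+1$. Almost every $\theta^0$ is nondegenerate and has $s=r+1-k$. If all matrices in $\cD$ annihilate $u_j$, the same holds for almost every $\theta^0$ satisfying $H_0$, with a minimizer $D$ that also satisfies
\begin{equation}\label{lambda}
\big(B_r^0D(\Sigma^0)^{-1}B_r^0\big)_{ij}\ne0 .
\end{equation}
\end{proposition}

\noindent{\bf Proof:} Put $s_*=r+1-k$, and let $\ell$ be the largest rank in $\cD$. For $p\times p$ matrices $X=(X_1,\dots,X_r)$, consider the $k-1$ equations
\begin{equation}\label{lin}
\tr(DX_h)=0,\qquad s_*<h\le r,
\end{equation}
in $D\in\cD$. Let $D(X)$ be their solution by cofactors in a fixed basis; for $k=1$ it is the basis vector. It is a homogeneous polynomial in $X$. It is nonzero exactly when the equations are independent, and it then spans their solutions.

It suffices to show that, for $X_h=K^0_h$, the following hold almost everywhere:
\begin{enumerate}
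\item[(1)] $\rank\{D(X)X_rD(X)\}=\ell$;
\item[(2)] $\tr\{D(X)X_{s_*}\}\ne0$, if $s_*\ge1$;
\item[(3)] $u_i^\top\Sigma^0X_rD(X)X_ru_j\ne0$, for the second assertion only.
\end{enumerate}
Each condition says that a polynomial in $(X,\Sigma^0)$, homogeneous in $X$, is nonzero. Since $K^0$ is rational in $(B^0,\Sigma^0)$, one example is enough.

Fix $\Sigma^0$, with $\Sigma^0_{ij}\ne0$ for the second assertion. If $B^0$ is multiplied by $\epsilon\to0$, then $K_h^0/\epsilon\to-(\Sigma^0)^{-1}B_h^0$ for $h\ge1$. We may therefore choose $X$ freely, subject under $H_0$ to $(\Sigma^0X_h)_{ij}=0$. This constraint involves only the $j$th columns. When $\cD$ annihilates $u_j$, those columns do not affect $D(X)$, (1), (2) or the vector $w$ below, so we choose them last.

Fix $D=V\Lambda V^\top\in\cD$ of rank $\ell$. Let $X_r$ range over all matrices if $k=1$, and over the hyperplane $\tr(DX_r)=0$ if $k\ge2$. In the latter case $\ell\ge2$, because two independent symmetric matrices of rank one have a sum of rank two. Each of the following properties fails only on a proper algebraic subset of this range.
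\begin{itemize}
\item The matrix $\Lambda V^\top X_rV$ is nonsingular. Indeed, it takes all values if $k=1$ and all traceless values if $k\ge2$.
\item The functional $\tr(\,\cdot\,X_r)$ is nonzero on $\cD$.
\item The vector $w=DX_r^\top\Sigma^0u_i$ is nonzero. Indeed, $w=0$ imposes $\ell$ independent linear conditions.
\end{itemize}
Choose $X_r$ with all three properties. Every functional on $\cD$ has the form $\tr(\,\cdot\,X_h)$. So the other $X_h$ can be chosen to make (\ref{lin}) independent with solution $D$, and to make (2) hold. Then (1) holds too.

Finally, (3) reads $w^\top X_ru_j\ne0$, where the column $X_ru_j$ may be any vector orthogonal to $\Sigma^0u_i$. Since $w_j=0\ne\Sigma^0_{ji}$, the vector $w$ is not a multiple of $\Sigma^0u_i$, and a suitable column exists. \hfill$\square$

\medskip
Part (i) of the theorem follows from Proposition \ref{generic}, Theorem \ref{upper}(i), and cases (a) and (b) of Theorem \ref{lower}.

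For part (ii), we may move $\theta^0$ slightly and assume that $B_r^0$ is nonsingular. Since $k>r$, some nonzero $D\in\cD$ satisfies $\tr(DK_h^0)=0$ for $h=1,\dots,r$. In the notation of Step 3, $\Lambda[H]_+$ is then traceless. By Proposition \ref{five} it equals $M_1+\dots+M_5$, with $M_\nu(\zeta)^2=0$ and $\deg M_\nu\le r$. The polynomials
\[
U=(I-dM_1)\cdots(I-dM_5),\qquad\widetilde U=(I+dM_5)\cdots(I+dM_1)
\]
are exact inverses of degree at most $5r$. Since $R\ge7r$, Proposition \ref{lift} gives a pair of order $\infty$. The coefficients of its two members differ by (\ref{top}). \hfill$\square$

\medskip
To obtain (\ref{calib}), note that the calibration sample adds $O(n_0d^2)$ to the divergence in Step 1, and adds nothing when only $B_1$ is perturbed. This gives the lower bound. For the upper bound, we may ignore the calibration sample. Alternatively, we may include $\|\widehat\Sigma_e-\Sigma_e\|$ in the maximum in (\ref{est}), where $\widehat\Sigma_e$ is the covariance matrix of that sample. By (\ref{reduce}), the second estimator has risk $O(n^{-1/2}+n_0^{-1/2})$.

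\subsection{Proof of Theorem \ref{test}}\label{ptest}

Reject $H_0$ when $g(\widehat B)\ge\delta/2$. Markov's inequality shows that $\delta_n\le8\rho_n$, so the upper bounds follow from Theorem \ref{upper}. For the lower bounds we need pairs whose first member satisfies $H_0$ exactly.

(i) and (ii). Let $\psi=\sum_{h=1}^R\psi_h(\zeta^h+\zeta^{-h})$ be scalar. Since $Du_j=0$, adding $\psi u_ju_j^\top$ to both $K$ and $K'$ leaves $K'-K-dKDK'$ unchanged.

Consider the $R$ entries $(B_h)_{ij}$ that belong to $K+\psi u_ju_j^\top$, as functions of $(K,\psi)$. They vanish at $(K^0,0)$. Their Jacobian with respect to $\psi$ at that point is rational in $(B^0,\Sigma^0)$, because it is obtained by inverting the Jacobian of the rational map $(B,\Sigma)\mapsto K$. By (\ref{deriv}), it equals $-\Sigma_{ij}^0I_R$ at $B^0=0$. Hence it is nonsingular for almost every $\theta^0$ satisfying $H_0$. At such a point, the implicit function theorem provides $\psi=O(d)$ that turns any pair into a pair of the same order with $g(B)=0$.

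For (i), choose $D$ as in Proposition \ref{generic} and use the pairs of Appendix \ref{plower}. When $m\ge2$ we have $R\ge2r$, and (\ref{top}) and (\ref{lambda}) give $g(B')\ge cd$. With $d$ as in Step 1, the error probabilities of any test at $\theta$ and $\theta'$ sum to at least $3/4$. Thus $\delta_n\ge cd$. When $m=1$, perturb $(B^0_1)_{ij}$.

For (ii), replace $\cD$ by a subspace of dimension $r+1$. Move $\theta^0$ slightly within $H_0$, so that (\ref{lambda}) holds and the Jacobian is nonsingular. Now apply the same adjustment to the pair of order $\infty$ from Appendix \ref{pmain}.

(iii) Let $\xi_t$ be a scalar autoregression of exact order $r$, with autocovariance generating function $1/f^0$. Let $\theta^0$ have $z_{it}=\xi_t$ and $z_{jt}=\xi_t+w_t$, where $w_t$ and the remaining coordinates are standard white noises, independent of each other and of $\xi_t$. Then $H_0$ holds. Also $\tr K^0-f^0$ is constant, so $s=r$.

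Put $\tilde d=d(1-d)/(1-2d)$. The scalar case of Step 2 gives $f$ and $f'$, of degree at most $R$ and tending to $f^0$, with $1/f-1/f'=\tilde d+O(d^{2m-1})$. Define $\theta$ like $\theta^0$, with $f$ in place of $f^0$. For $\theta'$, let $\xi_t'$ correspond to $f'$ and put
\[
z_{it}=\xi_t'+\frac{d}{\sqrt{1-2d}}\,w_t,\qquad z_{jt}=\xi_t'+\frac{1-d}{\sqrt{1-2d}}\,w_t .
\]
Give the remaining coordinates variance $1-d$, and let $\Sigma_e'=\Sigma_e^0+dI$. Then
\[
F-F'=(1/f-1/f'-\tilde d)\,(u_i+u_j)(u_i+u_j)^\top=O(d^{2m-1}).
\]
Since $\xi_t'=\{(1-d)z_{it}-dz_{jt}\}/(1-2d)$, the second latent process is a VAR($R$). Its entry $(B_r')_{ij}$ is $-d/(1-2d)$ times the $r$th autoregressive coefficient of $\xi_t'$, and that coefficient has a nonzero limit. Thus $g(B)=0$ and $g(B')\ge cd$, and we conclude as in (i). \hfill$\square$

\subsection{Proof of Theorem \ref{two}}\label{ptwo}

It suffices to take $R=2$. Put $X=K_1^0=-(\Sigma^0)^{-1}B_1^0$. After moving $\theta^0$ slightly, within $H_0$ if it satisfies $H_0$, we may assume that
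\[
\det(B_1^0)\,(B_1^0)_{ii}\,X_{ii}X_{jj}X_{ij}\,(X_{ii}X_{jj}-X_{ij}X_{ji})\ne0 .
\]
This is possible because the rational function on the left is nonzero when $B_1^0=I/2$ and $\{(\Sigma^0)^{-1}\}_{ij}\ne0$.

Take $V=(u_i\ u_j)$, $\Lambda=\diag(X_{jj},-X_{ii})$ and $D=V\Lambda V^\top$. Then $H_1$ is nonsingular, and $\Lambda H_1$ is traceless with a nonzero upper right entry. Write
\[
\Lambda H_1=\begin{pmatrix}a&b\\c&-a\end{pmatrix}
=\begin{pmatrix}a&b\\-a^2/b&-a\end{pmatrix}+\begin{pmatrix}0&0\\c+a^2/b&0\end{pmatrix}=M_1+M_2 .
\]
Both summands have square zero. So $U=(I-dM_1\zeta)(I-dM_2\zeta)$ has a polynomial inverse of degree at most two, and Proposition \ref{lift} gives a pair of order $\infty$. With (\ref{top}), this proves the first assertion.

In this construction $\alpha$ and $\beta$ are constant, and (\ref{K}) gives
\[
K_2=\alpha L_2\beta^\top=-d\,\alpha(\Lambda^{-1}-dH_0)M_1M_2\beta^\top .
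\]
Since $\beta^\top V=I$, we have $\beta^\top u_j=(0,1)^\top$, which $M_2$ annihilates. Hence $B_2u_j=-\Sigma K_2u_j=0$, and in particular $(B_2)_{ij}=0$.

Suppose now that $\theta^0$ satisfies $H_0$. Repeat the construction after replacing the zero entry $(B_1^0)_{ij}$ by a small number $\epsilon$. All quantities are smooth in $(\epsilon,d)$, so the first member of the pair has $(B_1)_{ij}=\epsilon+O(d)$, uniformly in $\epsilon$. By the intermediate value theorem, this entry vanishes for some $\epsilon=O(d)$. The first member then satisfies $H_0$. For the second member, (\ref{top}) gives
\[
(B_2')_{ij}=d\,(B_1^0DX)_{ij}+O(d^2)=d\,(B_1^0)_{ii}X_{jj}X_{ij}+O(d^2),
\]
which is nonzero for small $d$. \hfill$\square$

\end{document}
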